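# THE RUNNER-UP MATTERS: THE PRICE OF WINNER-PRESERVING DRIFT IN LINEAR EXPERT ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Drift that never changes the best expert looks harmless to a router. We determine its cost for $K$ experts with bounded losses whose mean differences are linear in a $d$-dimensional context. The stream is fixed in advance, and each of its $T$ rounds is audited with probability $p$. Suppose that every expert is always the unique winner at some context of a convex domain. Let $S_1$ count the phases with a fixed map from contexts to winners, and $S_2$ those in which the runner-up is fixed as well. Up to logarithmic factors, the minimax dynamic regret is

$$\sqrt{\min\{KS_1,S_2\}\,dT/p}.$$

The lower bound holds on a circular cone, for long enough horizons and for $K$ up to exponential in $d$. It shows that a change which preserves every winner can cost as much as a full reset. It also shows that winner-preserving drift of vanishing amplitude can force regret of order $\sqrt{KdT/p}$. If the runner-up is preserved too, the parameters may change in every round at only logarithmic extra cost. The router that attains the upper bound needs no change times, but it is not computationally efficient. Mixtures of windowed ridge estimates can have linear regret even when no ordering ever changes.

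## 1 INTRODUCTION

*Tracking the Best Imputer Under Drift* (Anonymous, 2027), called the source paper below, studies how to choose among frozen imputers when their losses are revealed only by random audits. It proves that old audits cannot identify the winner after a reversal. It also proves that ridge regression on fresh audits can, provided that the reset time is known and relative competence then stays constant. Its benchmark treats interventions that preserve the expert ordering as negative controls.

Neither of its two main theorems covers these controls. The lower bound needs a reversal, and the recovery bound needs constant parameters. This suggests an improvement: keep the logarithmic dependence on the number of experts, but pay only for changes of winner.

We show that this improvement is impossible. Experts can drift at separate rates without moving any boundary between winners. An audit then says little about experts that are not in contention at the audited context, and the router has to learn $K-1$ boundaries one at a time.

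The improvement becomes possible if changes of the *runner-up* are counted too. When every expert wins somewhere, fixing the top two at every context leaves one degree of freedom, a common gain on all loss differences. That gain may be arbitrary in every round. We show that $\widetilde O(d)$ bits of advice compensate for the whole gain sequence, for all experts at once.

The paper makes three contributions.

1. We prove a lower bound of order $\sqrt{\min\{KS_1,S_2\}dT/p}$ for every router, on a conic domain and under explicit conditions on $K$ and $T$ (Theorem 1).
2. We match it up to logarithms with one router that knows neither count. The result assumes bounded losses, a stream fixed in advance, and a library in which every expert wins somewhere (Theorems 2 and 3).
3. We give a noiseless two-expert stream without reversals on which every mixture of windowed ridge estimates has linear regret, with or without a switching margin (Proposition 5).

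## 2 Related Work

**Routing under drift.** The cumulative lower bound in the source paper is of order $1/p$ for one reset. It does not grow with $d$, $K$ or $T$. Lee and Wong (2026) analyze rolling-window routing with shadow audits under a variation budget. Hu et al. (2026) give path-length bounds for linear and contextual bandits. Such guarantees charge for all movement of the parameters, which can be linear in $T$ even when $S_2=1$.

**Counting only changes that affect decisions.** Herbster and Warmuth (1998) count switches of the best expert. Abbasi-Yadkori et al. (2023) and Suk and Kpotufe (2022, 2023) obtain bounds of this kind for multi-armed and nonparametric contextual bandits. In our model, label-efficient exponential weights (Cesa-Bianchi et al., 2005) over switching linear policies gives $\widetilde O(\sqrt{KS_1dT/p})$. That half of our upper bound is standard. The factor $Kd$ is familiar from multiclass classification (Daniely et al., 2012). Theorem 1 shows that it remains necessary when all mean losses are exactly linear in every round and nearly constant over time.

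**Unknown scales.** The closest model to a common gain is the adversarial scaling of Lykouris et al. (2020), which concerns bandits without contexts. Diakonikolas et al. (2024) study contextual rewards that are monotone in a linear score. Their efficient algorithm improves on random play, but is not shown to approach the oracle. To our knowledge, Theorem 3 is the first bound of order $\sqrt{dT}$ under arbitrary gains with only logarithmic dependence on $K$.

**Techniques.** Aggregating copies of an algorithm that receive a few corrections is an idea of Ben-David et al. (2009). Our preconditioner is modeled on $\ell_1$ Lewis weights and online row sampling (Cohen and Peng, 2015; Cohen et al., 2016; Woodruff and Yasuda, 2023). Theorem 2 is related to the deformation theory of polytopes (Shephard, 1963; McMullen, 1973). The lower bound uses the hypercube method of Assouad (1983).

## 3 Problem and Method

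### 3.1 Audited linear routing

Let $\mathcal M=\{0,\dots,K-1\}$, with $K,T\ge2$ and $p\in(0,1]$. The domain $\mathcal X$ is a convex subset of the unit ball of $\mathbb R^d$ with nonempty interior.

A *stream* consists of nonzero contexts $x_t\in\mathcal X$, parameters $\Theta_t=(\theta_{m,t})_{m\in\mathcal M}$, and independent loss vectors $Y_t\in[0,1]^K$ such that

$$\mathbb E[Y_{i,t}-Y_{j,t}]=x_t^\top(\theta_{i,t}-\theta_{j,t}),\qquad \|\theta_{i,t}-\theta_{j,t}\|_2\le1 .$$

Contexts, parameters and loss distributions are fixed before play. The coordinates of $Y_t$ may be dependent, and their common level is arbitrary.

In round $t$ the router sees $x_t$ and chooses $I_t$. An independent $A_t\sim\mathrm{Bernoulli}(p)$ is then drawn, and $Y_t$ is revealed if $A_t=1$. The regret is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(x_t^\top\theta_{I_t,t}-\min_m x_t^\top\theta_{m,t}\Big).$$

This is the source paper's audit excess, summed over rounds.

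### 3.2 Counting changes

We use four equivalence relations between parameter tuples $\Theta$ and $\Theta'$. Each defines a count, equal to one plus the number of $t<T$ for which $\Theta_t$ and $\Theta_{t+1}$ are inequivalent.

| Count | Relation | Definition |
|---|---|---|
| $S_1$ | same winners | $\arg\min_m x^\top\theta_m=\arg\min_m x^\top\theta'_m$ for all $x\in\mathcal X$ |
| $S_2$ | same top two | same winners and, for all $i\ne j$, the same set of $x\in\mathcal X$ at which $i$ is strictly best and $j$ is strictly second |
| $S_{\rm gain}$ | common gain | for some $c>0$, $\theta'_i-\theta'_j=c(\theta_i-\theta_j)$ for all $i,j$ |
| $S_{\rm par}$ | same differences | common gain with $c=1$ |

Thus $S_1\le S_2\le S_{\rm gain}\le S_{\rm par}$. A tuple is *irredundant* if every expert is the unique winner at some point of $\mathcal X$. A stream is irredundant if every $\Theta_t$ is.

### 3.3 A router with advice

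Our building block runs for a given number $n\le T$ of rounds. After each decision it receives a bit $b_t$ and an integer $j_t$ as advice. Write $\|x\|_M=(x^\top Mx)^{1/2}$ and set

$$\Lambda=\log(4KT),\quad \epsilon=\frac1{2\Lambda},\quad \ell=\log(1+T),\quad D=d\Lambda\ell,\quad B=\max\Big\{\frac1p,\sqrt{\frac n{pD}}\Big\}.$$

The state starts at $\widehat V_1=0\in\mathbb R^{K\times d}$ and $M_1=\epsilon^{-2}I_d$. In round $t$, the router computes $\widehat y_t=\widehat V_tx_t$ and chooses an expert with the smallest entry. Ties are broken by index.

Let $k_t$ maximize $|\widehat y_{k,t}|$, and let $u_t=\widehat y_t/\widehat y_{k_t,t}$, with $u_t=0$ if $\widehat y_t=0$. Define

$$y_t=Y_t-Y_{0,t}\mathbf 1,\qquad \bar x_t=x_t/\|x_t\|_{M_t^{-1}},\qquad g_t=M_t^{-1}\bar x_t .$$

The updates are

$$M_{t+1}=M_t+\epsilon b_t\bar x_t\bar x_t^\top, \tag{1}$$

$$\widehat V_{t+1}=\widehat V_t+Z_tg_t^\top,\qquad Z_t=\frac{A_t}p\big(y_t-y_{k_t,t}u_t\big)-Bj_tu_t . \tag{2}$$

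Subtracting $y_{k_t,t}u_t$ calibrates the prediction to the unknown gain using one observed coordinate. The integer $j_t$ removes the bias of this calibration. The bit $b_t$ records the directions in which signal has accumulated.

The final router receives no advice. It runs exponential weights over all advice strings and restart times (Appendix D).

## 4 Why the Runner-Up Matters

Proofs of the results in this section are in Appendices A–D.

### 4.1 Preserving the winner is not enough

Let $\mathcal X_d$ be the part of the cone $\{(x_0,z):\|z\|_2\le x_0\}$ that lies in the unit ball of $\mathbb R^d$. It models bounded features with an intercept.

**Theorem 1 (Winner-preserving changes can cost full resets).** *Let $d\ge3$, $q=\lfloor(d-1)/2\rfloor$, $2\le K\le1+\max\{q,e^{q/256}\}$ and $\mathcal X=\mathcal X_d$. Fix any router.*

*(i) Let $1\le s_1\le s_2$ be integers, let $s=\min\{Ks_1,s_2\}$, and suppose $pT\ge8sd^2$. There is an irredundant stream with $S_1\le s_1$ and $S_{\rm par}\le s_2$ on which*

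$$\mathrm{Reg}\ge\tfrac1{400}\sqrt{sdT/p}.$$

*(ii) Suppose $pT\ge8Kd^2$. There is an irredundant stream with $S_1=1$ and*

$$\theta_{m,t}=c_{m,t}\theta_m,\qquad |c_{m,t}-1|\le2\sqrt{Kd/(pT)},$$

*on which $\mathrm{Reg}\ge\frac1{400}\sqrt{KdT/p}$.*

Both parts hold even if the router is given all contexts and the times at which changes may occur. In part (ii), a context that recurs always has the same loss distribution. No annotation of the realized competences would reveal a reversal.

### 4.2 Preserving the top two is enough

**Theorem 2 (The top two determine relative competence up to scale).** *If $\Theta$ is irredundant and $\Theta'$ has the same top two, then they differ by a common gain. Hence $S_2=S_{\rm gain}$ on every irredundant stream.*

This still leaves an unknown scalar in every round. On most rounds there may be no audit from which to estimate it.

**Theorem 3 (A common gain costs only logarithms).** *There are a universal constant $C$ and a router depending only on $(K,d,T,p)$ such that, on every stream of Section 3.1,*

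$$\mathrm{Reg}\le C\sqrt{\frac{dT}p\,\min\big\{KS_1\log T,\ \ S_{\rm gain}\log^2T\,\log(KT)\big\}}.$$

The second bound rests on two facts. First, some choice of $O(D)$ nonzero bits $b_t$ makes recursion (2) stable. This choice depends only on the stream, so the steps $g_t$ are deterministic.

Second, the calibration bias in (2) is a scalar multiple of the known vector $u_t$. One number therefore corrects all $K$ experts. Rounding that number at random to the coarse grid $B\mathbb Z$ keeps the update unbiased and produces only $O(D)$ nonzero corrections in expectation. Each expert's error is then an initial bias plus a martingale with deterministic coefficients, and the maximum over experts costs a logarithm.

**Corollary 4 (Minimax regret).** *Under the hypotheses of Theorem 1(i), the minimax regret over irredundant streams with $S_1\le s_1$ and $S_2\le s_2$ lies between*

$$\tfrac1{400}\sqrt{sdT/p}\qquad\text{and}\qquad C'\log T\,\sqrt{sdT\log(KT)/p},$$

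*where $s=\min\{Ks_1,s_2\}$ and $C'$ is universal.*

This follows from Theorems 1–3 and $S_2\le S_{\rm par}$.

## 5 A Stream That Defeats Every Memory Length

The source paper's router, CCR, mixes ridge predictions computed on trailing windows. Its certified version may also decline to switch. Call a router *window-based* if, in each round after the first, it does one of the following:

- keeps its previous expert;
- chooses a minimizer of a convex combination of ridge predictions on nonempty trailing windows.

The weights, window lengths and positive penalties may be chosen in any way, provided that they are shared across experts.

**Proposition 5 (Fresh evidence can mislead without a reversal).** *Let $K=d=2$, $p=1$ and $\gamma\in(0,1/4]$. There is a noiseless irredundant stream on the unit disk, with $S_{\rm gain}=1$ and gains in $\{1-2\gamma,1\}$, on which every window-based router has $\mathrm{Reg}\ge\frac\gamma8\lfloor T/3\rfloor$.*

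The proof is in Appendix E. On the same stream, Theorem 3 gives regret $\widetilde O(\sqrt T)$.

## 6 Discussion and Limitations

**Negative controls.** Winner-preserving drift can be as hard as a sequence of resets. For irredundant libraries, drift that preserves the top two is statistically almost free. The latter condition must hold on the whole domain, since Theorem 1(ii) shows that checking the realized competences is not enough.

**Scope and limitations.** Theorem 3 bounds expected cumulative regret for bounded losses on streams fixed in advance. The source paper's recovery bound holds round by round and allows predictable contexts, so Theorem 3 does not contain it. For linear bandits, adaptive contexts are known to cost a power of $K$ (Jin, 2026).

Some condition like irredundancy is needed in Corollary 4. Duplicating every expert makes $S_2=S_1$ without making routing easier.

Our router mixes a countable family and is not efficient. Context-dependent gains resemble Massart noise, under which optimal classification faces statistical-query and cryptographic lower bounds (Chen et al., 2020; Diakonikolas et al., 2022). We prove no computational lower bound, and we leave the logarithmic gap open.

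## 7 Conclusion

A routing guarantee with logarithmic dependence on the library size cannot count only changes of winner. For irredundant libraries and streams fixed in advance, it can count only changes of the top two. Choosing a memory length for ridge regression does not achieve this, because the router must also compensate for the changing scale of its evidence.

## A The Lower Bound

### A.1 Experts that win on disjoint caps

Choose unit vectors $a_1,\dots,a_{K-1}\in\mathbb R^q$ with $a_k^\top a_l\le1/8$ for $k\ne l$. If $K-1\le q$, use basis vectors. Otherwise draw them uniformly from $\{\pm q^{-1/2}\}^q$. By Hoeffding's inequality, each pair fails with probability at most $e^{-q/128}$. There are fewer than $e^{q/128}$ pairs, so a valid choice exists.

Let $\beta_k\in\{\pm\Delta\}^q$, where $\Delta\sqrt q\le1/4$. Adding a zero coordinate if $d$ is even, define

$$\theta_0=0,\qquad \theta_k=\tfrac{\sqrt2}8\big(\tfrac45,\,-a_k,\,\beta_k\big),\qquad x^{k,i}=\tfrac1{\sqrt2}\big(1,\,\tfrac45a_k,\,\tfrac35e_i\big)\in\mathcal X_d .$$

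We use $\theta_{k,t}=c_{k,t}\theta_k$ with $0<c_{k,t}\le3/2$. These vectors have norm below $1/2$.

For distinct $k,l\ge1$, we have $\|a_k+a_l\|^2\le9/4$ and $\|\beta_k+\beta_l\|^2\le1/4$. Every nonzero $x\in\mathcal X_d$ therefore satisfies

$$x^\top(\theta_k+\theta_l)\ge\tfrac{\sqrt2}8\,x_0\big(\tfrac85-\sqrt{5/2}\big)>0 .$$

Thus at most one $k\ge1$ has $x^\top\theta_k\le0$. The winners are determined by the signs of the numbers $x^\top\theta_k$, so *they do not depend on the factors $c_{k,t}$*.

Expert $k\ge1$ wins uniquely at $(1,a_k,0)/\sqrt2$, and expert $0$ wins uniquely at $(1,0,0)$. Every such tuple is therefore irredundant.

Put $\kappa=3\Delta/40$ and $h_{kl}=\frac45(1-a_k^\top a_l)$. For $l\ge1$,

$$(x^{k,i})^\top\theta_l=\tfrac18\big(h_{kl}+\tfrac35\beta_{l,i}\big). \tag{3}$$

This equals $\pm\kappa$ if $l=k$. If $l\ne k$, then $h_{kl}\in[0.7,1.6]$, and (3) lies in $(0,1/4)$.

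### A.2 Proof of Theorem 1

**Part (i).** Let

$$r=\min\{K-1,\lfloor s_2/s_1\rfloor\},\qquad n=\lfloor T/(s_1rq)\rfloor,\qquad \Delta=(pn)^{-1/2}.$$

Then $s/2\le s_1r\le s$ and $d/4\le q\le d/2$. Also $n\ge T/(2s_1rq)$, so $pn\ge4d^2/q\ge16q$. Hence $\Delta\sqrt q\le1/4$.

Use $s_1$ blocks, each with its own independent uniform signs $\beta_{k,i}$. A block has phases $k=1,\dots,r$. Phase $k$ presents each of $x^{k,1},\dots,x^{k,q}$ exactly $n$ times, with

$$c_{k,t}=1,\qquad c_{l,t}=K^{-1/2}\quad(l\ne k).$$

The blocks fill at least $T/2$ rounds. Any remaining rounds repeat the last context and parameters. Losses are independent Bernoulli variables with means $\frac12+x_t^\top\theta_{m,t}\in[\frac14,\frac34]$. Every resulting stream has $S_1\le s_1$ and $S_{\rm par}\le s_1r\le s_2$.

Fix a round $t$ of a block, with context $x^{k,i}$. Fix all signs except that block's $\beta_{k,i}$. Let $P_+$ and $P_-$ be the two laws of the router's information at time $t$.

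Flipping the sign affects only the loss of expert $k$, and only at the contexts $x^{l,i}$ of this block. It moves the mean by $2\kappa$ when $l=k$, and by $2\kappa/\sqrt K$ otherwise. Bernoulli laws with means $a,b\in[\frac14,\frac34]$ have divergence at most $\frac{16}3(a-b)^2$. Each round is revealed with probability $p$, so

$$\mathrm{KL}(P_+\|P_-)\le\tfrac{16}3\,pn\,(2\kappa)^2\Big(1+\frac{r-1}K\Big)\le0.24 .$$

Pinsker's inequality gives $P_+(I_t=k)+P_-(I_t\ne k)\ge1/2$. By (3), each of these errors has excess at least $\kappa$. The excess in round $t$, averaged over signs, is thus at least $\kappa/4$. Some choice of signs therefore gives

$$\mathrm{Reg}\ge\frac{\kappa T}8=\frac{3\Delta T}{320}\ge\frac{3T}{320}\sqrt{\frac{s_1rq}{pT}}\ge\frac3{320}\sqrt{\frac{sdT}{8p}}\ge\frac1{400}\sqrt{\frac{sdT}p}.$$

**Part (ii).** Use the same construction with $s_1=1$, $r=K-1$ and $s=K$, but with different factors. At context $x^{k,i}$, set $c_{0,t}=c_{k,t}=1$ and

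$$c_{l,t}=\frac{h_{kl}}{h_{kl}+\frac35\beta_{l,i}}\qquad(l\notin\{0,k\}).$$

The denominator is at least $0.55$. Hence $|c_{l,t}-1|\le2\Delta\le2\sqrt{Kd/(pT)}$, and $c_{l,t}\in[\frac12,\frac32]$.

By (3), expert $l\notin\{0,k\}$ now has mean loss $\frac12+h_{kl}/8$ at this context, whatever the signs. The sign $\beta_{k,i}$ therefore affects the observations only at $x^{k,i}$. The divergence bound and the rest of the argument are unchanged. □

## B Rigidity of the Top Two

**Proof of Theorem 2.** Work in the interior of $\mathcal X$. Write $f_i(x)=x^\top\theta_i$ and $f'_i(x)=x^\top\theta'_i$. Let $C_i$ be the set where $i$ is the unique winner. Let $C_{ij}\subseteq C_i$ be the set where $j$ is strictly second. These sets are the same for both tuples.

By irredundancy, each $C_i$ is nonempty, open and convex. The $\theta_i$ are distinct. No three are collinear, since the middle one could never win uniquely.

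Call $i$ and $j$ *adjacent* if the winner set is exactly $\{i,j\}$ at some interior point.

*Adjacent differences are rescaled.* Near such a point, only $i$ and $j$ can win. The tuples have the same winners, so $f'_j-f'_i$ vanishes on a relatively open part of the hyperplane $\{f_i=f_j\}$. Nearby it has the sign of $f_j-f_i$. Therefore

$$f'_j-f'_i=c_{ij}(f_j-f_i),\qquad c_{ij}=c_{ji}>0 .$$

*The experts $i,j$ are adjacent exactly when $C_{ij}\ne\varnothing$.* If they are adjacent, move slightly off the hyperplane to obtain a point of $C_{ij}$. Conversely, join a point of $C_{ij}$ to a point of $C_j$. Every other expert is strictly worse than $j$ at both endpoints, hence along the segment. The function $f_i-f_j$ changes sign on the segment, and at its zero the winner set is $\{i,j\}$.

*All factors at one expert agree.* On $C_i$, consider the ratio of winning margins

$$\psi(x)=\frac{\min_{l\ne i}\big(f'_l(x)-f'_i(x)\big)}{\min_{l\ne i}\big(f_l(x)-f_i(x)\big)} .$$

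It is continuous and equals $c_{ij}$ on $C_{ij}$. The sets $C_{ij}$ cover $C_i$ outside finitely many hyperplanes, so $\psi$ takes finitely many values. Since $C_i$ is connected, $\psi$ equals a constant $c_i$. Adjacent experts thus satisfy $c_i=c_{ij}=c_j$.

*The adjacency graph is connected.* Three-way ties lie in finitely many subspaces of codimension two. Removing them leaves the interior of $\mathcal X$ connected. At each remaining point, all winners belong to one component of the graph, and this component is locally constant. Every expert wins at some remaining point, so there is only one component.

All $c_{ij}$ therefore equal one number $c$. Summing along paths gives $\theta'_i-\theta'_j=c(\theta_i-\theta_j)$ for every pair. □

## C Routing Under a Common Gain

Fix an interval on which all tuples differ by a common gain, and number its rounds $1,\dots,n$. Taking the round of largest gain as a reference, write

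$$\theta_{m,t}-\theta_{0,t}=c_tv_m,\qquad 0<c_t\le1,\qquad\|v_m\|_2\le1 .$$

Let $V$ have rows $v_m^\top$, so that $\mathbb Ey_t=c_tVx_t$. Put $w_t=c_t\|x_t\|_{M_t^{-1}}$. Then

$$c_tx_t=w_t\bar x_t,\qquad w_t\le\epsilon\le\tfrac14,\qquad \bar x_t^\top g_t=\|g_t\|_{M_t}=\|\bar x_t\|_{M_t^{-1}}=1 .$$

### C.1 A stable preconditioner with few updates

Let $F_t=I-w_tg_t\bar x_t^\top$. With empty products equal to $I$, define

$$\alpha_{s,t}=\bar x_t^\top F_{t-1}\cdots F_{s+1}g_s\quad(s<t),\qquad \alpha^{(m)}_t=\bar x_t^\top F_{t-1}\cdots F_1v_m .$$

These quantities depend on the stream and the bits $b_t$. They do not depend on the audits or the realized losses.

**Lemma 6 (Sparse stable geometry).** *There is a deterministic $b\in\{0,1\}^n$ such that*

$$\sum_tb_t\le32D,\qquad \sum_tw_t\le16d\ell, \tag{4}$$

*and, for all admissible $s,t,m$,*

$$|\alpha_{s,t}|\le2,\qquad \sum_{t>s}w_t\alpha_{s,t}^2\le16,\qquad |\alpha_t^{(m)}|\le4\Lambda . \tag{5}$$

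**Proof of Lemma 6.** Draw the bits in order, with $\Pr(b_t=1\mid b_{<t})=w_t/\epsilon$. We show that (4) and (5) hold with positive probability.

*The number of updates.* We have $\|\bar x_t\|_2^2\le\operatorname{tr}M_t$ and $w_t\|\bar x_t\|_2\le1$. By (1), the conditional mean increase of the trace is $w_t\|\bar x_t\|_2^2\le\sqrt{\operatorname{tr}M_t}$. Concavity of the square root gives

$$\mathbb E\sqrt{\operatorname{tr}M_{n+1}}\le\sqrt{\operatorname{tr}M_1}+n/2 .$$

Each nonzero bit multiplies the determinant by $1+\epsilon$. The arithmetic–geometric mean inequality and Jensen's inequality now give

$$\log(1+\epsilon)\,\mathbb E\sum_tb_t=\mathbb E\log\frac{\det M_{n+1}}{\det M_1}\le2d\log\mathbb E\sqrt{\frac{\operatorname{tr}M_{n+1}}{\operatorname{tr}M_1}}\le2d\ell .$$

Since $\log(1+\epsilon)\ge\epsilon/2$, we obtain $\mathbb E\sum b_t\le8D$ and $\mathbb E\sum w_t=\epsilon\,\mathbb E\sum b_t\le4d\ell$. By Markov's inequality, each bound in (4) fails with probability at most $1/4$.

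*Stability.* Start at a time $\tau$ from a vector $\xi_\tau$ determined by $b_{<\tau}$, and let $\xi_{t+1}=F_t\xi_t$. Put

$$\alpha_t=\bar x_t^\top\xi_t,\qquad U_t=\|\xi_t\|_{M_t}^2+\tfrac14\sum_{r=\tau}^{t-1}w_r\alpha_r^2 .$$

Cauchy–Schwarz gives $\alpha_t^2\le U_t$. Direct expansion gives

$$\|\xi_{t+1}\|^2_{M_{t+1}}=\|\xi_t\|^2_{M_t}-(2-w_t)w_t\alpha_t^2+\epsilon b_t(1-w_t)^2\alpha_t^2 .$$

Since $w_t\le1/4$, it follows that $U_{t+1}\le U_t+(\epsilon b_t-\frac32w_t)\alpha_t^2$.

If $U_t=0$, the process stays at zero. Otherwise let $\chi=\alpha_t^2/U_t\in[0,1]$. Using $\Lambda\epsilon=1/2$ and $e^{\chi/2}-1\le\frac34\chi$, we find

$$\mathbb E\big[(U_{t+1}/U_t)^\Lambda\mid b_{<t}\big]\le e^{-\frac32\Lambda w_t\chi}\Big(1+\frac{w_t}\epsilon\big(e^{\chi/2}-1\big)\Big)\le e^{-\frac32\Lambda w_t\chi}\big(1+\tfrac32\Lambda w_t\chi\big)\le1 .$$

So $U_t^\Lambda$ is a nonnegative supermartingale. By the maximal inequality, $\sup_tU_t\le eU_\tau$ except with probability $e^{-\Lambda}$.

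Apply this to $\xi_{s+1}=g_s$ for each $s$, where $U_{s+1}=1+\epsilon b_s\le5/4$. Apply it also to $\xi_1=v_m$ for each $m$, where $U_1\le4\Lambda^2$. The resulting bounds $U_t\le4$ and $U_t\le16\Lambda^2$ imply (5). They fail with probability at most $(T+K)e^{-\Lambda}\le1/4$.

The total failure probability is at most $3/4$. □

### C.2 Few corrections suffice for all experts

Fix the bits from Lemma 6, and define the prediction error

$$\delta_t=c_t(\widehat V_t-V)x_t\in\mathbb R^K .$$

Obtain $j_t$ by rounding $\delta_{k_t,t}/B$ without bias to a neighboring integer, using fresh randomness. Conditionally on the past,

$$\mathbb E[Bj_t]=\delta_{k_t,t},\qquad \operatorname{Var}(Bj_t)\le B|\delta_{k_t,t}|,\qquad \mathbb E|j_t|=|\delta_{k_t,t}|/B . \tag{6}$$

**Lemma 7 (Advised routing).** *With this advice, the router of Section 3.3 has regret at most $2312\sqrt{nD/p}$ on the interval, and $\mathbb E\sum_t|j_t|\le1156D$.*

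**Proof of Lemma 7.** The variables $\delta_t$, $k_t$ and $u_t$ are determined by earlier audits, losses and roundings. We have $\|u_t\|_\infty\le1$ and $\widehat y_t=\widehat y_{k_t,t}u_t$. Since $\mathbb Ey_t=c_t\widehat y_t-\delta_t$, the first term of $Z_t$ has conditional mean $-\delta_t+\delta_{k_t,t}u_t$.

By (6), $N_t=Z_t+\delta_t$ is therefore a martingale difference. For every $m$,

$$|N_{m,t}|\le\frac4p+B\le5B,\qquad \operatorname{Var}(N_{m,t}\mid\text{past})\le\nu_t:=\frac4p+B\|\delta_t\|_\infty .$$

Let $\xi_{m,t}$ be row $m$ of $\widehat V_t-V$, written as a column. Then $\delta_{m,t}=w_t\bar x_t^\top\xi_{m,t}$, and (2) becomes

$$\xi_{m,t+1}=F_t\xi_{m,t}+N_{m,t}g_t,\qquad \xi_{m,1}=-v_m .$$

Unrolling this recursion gives

$$\delta_{m,t}=w_t\Big(-\alpha_t^{(m)}+\sum_{s<t}\alpha_{s,t}N_{m,s}\Big). \tag{7}$$

All coefficients in (7) are deterministic.

Let $\rho=1/(32B)$, so that $|\rho\alpha_{s,t}N_{m,s}|\le1$. Use $e^z\le1+z+z^2$ for $|z|\le1$ and condition on one round at a time. For each $t$, $m$ and sign, this yields

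$$\mathbb E\exp\Big(\pm\rho\sum_{s<t}\alpha_{s,t}N_{m,s}-\rho^2\sum_{s<t}\alpha_{s,t}^2\nu_s\Big)\le1 .$$

The second sum does not depend on $m$ or the sign. Summing over the $2K$ choices and applying Jensen's inequality gives

$$\mathbb E\max_m\Big|\sum_{s<t}\alpha_{s,t}N_{m,s}\Big|\le\frac\Lambda\rho+\rho\sum_{s<t}\alpha_{s,t}^2\,\mathbb E\nu_s .$$

Let $\mathcal E=\mathbb E\sum_t\|\delta_t\|_\infty$, which is finite by (7). Insert the last bound in (7), sum over $t$, and use (4) and (5):

$$\mathcal E\le16d\ell\,(4\Lambda+32B\Lambda)+16\rho\Big(\frac{4n}p+B\mathcal E\Big)\le576BD+\frac{2n}{pB}+\frac{\mathcal E}2 .$$

The definition of $B$ gives $n/(pB)\le BD$. Hence $\mathcal E\le1156BD$, and (6) gives $\mathbb E\sum|j_t|\le\mathcal E/B\le1156D$.

The chosen expert minimizes $c_t\widehat y_t=\mathbb Ey_t+\delta_t$. Its excess is at most $2\|\delta_t\|_\infty$, and it is also at most one. The regret is thus at most $\min\{n,2312BD\}$.

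If $B=\sqrt{n/(pD)}$, the claim follows. Otherwise $n<D/p$, and then $n\le\sqrt{nD/p}$. □

## D Removing the Advice

### D.1 Aggregation under random audits

Audits do not depend on the chosen expert, so any family of routers can be simulated on the same stream. The next lemma is the usual label-efficient bound, stated for a random comparator.

**Lemma 8 (Aggregation).** *Let a countable family of routers have actions $I_t^\omega$ and a prior $P$, and let $H>0$. There is a router with the following property. If $\omega^*$ is a random index such that $\mathbb E\log(1/P(\omega^*))\le H$ and each $I_t^{\omega^*}$ is independent of $(A_t,Y_t)$, then*

$$\mathrm{Reg}\le\mathrm{Reg}(\omega^*)+\sqrt{2HT/p}.$$

**Proof of Lemma 8.** Let $\widehat\ell_t(\omega)=A_tY_{I_t^\omega,t}/p$. In round $t$, follow an index drawn from

$$P_t(\omega)\propto P(\omega)\exp\Big(-\eta\sum_{s<t}\widehat\ell_s(\omega)\Big).$$

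Apply $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and telescope the logarithm of the normalizer. On every sample path and for every $\omega$,

$$\sum_t\langle P_t,\widehat\ell_t\rangle\le\sum_t\widehat\ell_t(\omega)+\frac{\log(1/P(\omega))}\eta+\frac\eta2\sum_t\frac{A_t}{p^2}.$$

Substitute $\omega^*$ and take expectations. By independence, the estimated losses on both sides have the same means as the true losses. Choosing $\eta=\sqrt{2pH/T}$ proves the lemma. □

### D.2 Proof of Theorem 3

For each $S\in\{1,\dots,T\}$ we construct two routers.

**A router for $S_{\rm gain}\le S$.** Consider strings $\omega=(n_t,b_t,j_t)_{t\le T}$ with $n_t\in\{0,\dots,T\}$, $b_t\in\{0,1\}$ and $j_t\in\mathbb Z$. Router $\omega$ follows Section 3.3, initially with $n=T$. Whenever $n_t>0$, it restarts with $n=n_t$ before deciding. Use the prior

$$P(\omega)\propto T^{-\sum_t(2\cdot\mathbf 1\{n_t>0\}+b_t+|j_t|)} .$$

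Its normalizer is $\big[(1+1/T)^2(1+2/(T-1))\big]^T\le e^6$.

Let $\omega^*$ restart at the beginning of each maximal common-gain interval, with the correct length, and use the advice of Appendix C. This string is random. However, its action in round $t$ depends only on the stream and on earlier audits, losses and roundings. It is therefore independent of $(A_t,Y_t)$.

Lemmas 6 and 7, with Cauchy–Schwarz over the intervals, give

$$\mathrm{Reg}(\omega^*)\le2312\sqrt{SDT/p},\qquad \mathbb E\log\frac1{P(\omega^*)}\le6+S(2+1188D)\log T .$$

Lemma 8 now gives regret $O(\sqrt{SDT\log T/p})$. Since $D=O(d\log(KT)\log T)$, this is the second bound of the theorem.

**A router for $S_1\le S$.** Take a $T^{-2}$-net of the unit ball with at most $(3T^2)^d$ points. Consider the policies that cut time into at most $S$ intervals, assign a net point to each expert on each interval, and choose the smallest linear score. The logarithm of their number is $O(SKd\log T)$.

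On an interval $J$ with constant winners, assign to expert $m$ a net point nearest to $|J|^{-1}\sum_{s\in J}(\theta_{m,s}-\theta_{0,s})$. Suppose this policy chooses $i$ at time $t\in J$, and let $m$ be a winner at $x_t$. Then

$$\frac1{|J|}\sum_{s\in J}x_t^\top(\theta_{i,s}-\theta_{m,s})\le2T^{-2}.$$

Every summand is nonnegative, because $m$ wins at $x_t$ under every $\Theta_s$ with $s\in J$. The term $s=t$ is thus at most $2/T$, and the policy has total regret at most $2$. Lemma 8 with the uniform prior gives regret $O(\sqrt{SKdT\log T/p})$.

**Unknown counts.** Aggregate these $2T$ routers by Lemma 8 with the uniform prior. The added regret $\sqrt{2T\log(2T)/p}$ is absorbed in the constant. □

## E Failure of Windowed Ridge Regression

**Proof of Proposition 5.** Let $v=\frac14(1,-1-\gamma)$, $\theta_{0,t}=0$ and $\theta_{1,t}=c_tv$. The losses are $Y_{0,t}=\frac12$ and $Y_{1,t}=\frac12+c_tx_t^\top v$. Repeat the following three rounds in order.

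| Type | Context | Gain | Loss difference |
|---|---|---|---|
| 1 | $e_2$ | $1-2\gamma$ | $\mu_1=-(1-\gamma-2\gamma^2)/4$ |
| 2 | $e_1$ | $1$ | $\mu_2=1/4$ |
| 3 | $x=(e_1+e_2)/2$ | $1$ | $\mu_3=-\gamma/8$ |

At a round of type 3, consider a nonempty trailing window with $n_i$ rounds of type $i$. Then $n_2\ge n_1\ge n_3$ and $n_2\ge1$. For a penalty $\lambda>0$, put

$$G=\operatorname{diag}(\lambda+n_2,\lambda+n_1),\qquad z=n_1\mu_1e_2+n_2\mu_2e_1+n_3\mu_3x .$$

By the Sherman–Morrison formula, the predicted loss difference is

$$x^\top(G+n_3xx^\top)^{-1}z=\frac{x^\top G^{-1}z}{1+n_3x^\top G^{-1}x}.$$

Since $\mu_1$ and $\mu_3$ are negative,

$$2x^\top G^{-1}z=\frac{n_2\mu_2+n_3\mu_3/2}{\lambda+n_2}+\frac{n_1\mu_1+n_3\mu_3/2}{\lambda+n_1}\ge\frac{n_2}{\lambda+n_2}(\mu_1+\mu_2+\mu_3)>0 .$$

Every window, and hence every convex combination of windows, strictly prefers expert $0$. The true winner is expert $1$.

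A window-based router that uses expert $0$ in this round pays $\gamma/8$. It can use expert $1$ only by keeping it from the preceding round, where it paid $1/4$. Each complete period therefore costs at least $\gamma/8$. □
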